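# Dynamic Quantization: Linear Classification with O(log log 1/ε) Bits per Feature on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor that quantizes a feature vector often does not know which classifier will be applied to it. If all samples are read at the same resolution, reproducing every linear classifier with error $\varepsilon$ takes about $\log(1/\varepsilon)$ bits per feature, already for Gaussian data. We show that letting the classifier decide when to stop reading reduces this cost exponentially. For every distribution on $\mathbb R^d$ there is one progressive code, using randomness shared with the reader, from which every linear classifier can be evaluated with error $\varepsilon$ after reading
$$\tfrac12\log\log(1/\varepsilon)+O(\log\log\log(1/\varepsilon))$$
bits per feature on average. The bound is independent of the dimension and needs no assumption on margins, densities or moments. Its leading term is optimal for $\varepsilon\ge e^{-d}$. The same bound holds for arbitrary data when the cost is averaged over a known finite family of classifiers. We make no claim of computational efficiency.

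## 1. Introduction

Feature vectors are usually quantized before they are classified, and the quantizer frequently has to serve classifiers that it has never seen. Two common situations are:

- A remote sensor transmits over a narrow link. The receiver retrains its classifier from time to time and can only tell the sensor when to stop.
- A collection of embeddings is encoded once. Different users later scan it with their own classifiers and pay for the bits they fetch.

Richman and Mannor (2015) proposed spending an average acquisition budget unevenly, so that easy samples are acquired cheaply. Switching between vector quantizers under an average bandwidth constraint is their first motivating example. Their analysis optimizes the allocation for a given classifier and a given noise model. It leaves open how much dynamic allocation can gain, and for which data.

We answer this for quantization and linear classifiers. One might expect a large gain only when most samples lie far from the decision boundary. In fact, with a suitable quantizer, the error falls doubly exponentially in the average number of bits per feature for *every* data distribution.

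We prove three results. First, for a known distribution and with shared randomness, the worst-case average rate is $(\frac12+o(1))\log\log(1/\varepsilon)$ bits per feature as $\varepsilon\to0$, uniformly over $d\ge\ln(1/\varepsilon)$. Second, knowledge of the distribution can be replaced by knowledge of a finite weighted family of classifiers. Third, a fixed rate must be about $\log(1/\varepsilon)$ on Gaussian data. The main new tool is a statement in linear algebra: for any subspace of $\mathbb R^m$, a list of $2^{O(m)}$ projections contains a well-conditioned one, in Frobenius norm, for every rescaling of the coordinates.

**Related works** Fixed-length messages that serve a class of classifiers are governed by the VC dimension (Kremer et al., 1999). The packing bound of Haussler (1995) gives $O(\log(1/\varepsilon))$ bits per feature. Hu et al. (2026) study such universal representations, including constructions for halfspaces from the partition theorem of Matoušek (1992).

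A second line of work constructs cells that most hyperplanes miss entirely. Ezra et al. (2017) track the dependence on the dimension. Braverman et al. (2019) show that $(d/\delta)^{O(d)}$ containers approximate all halfspaces to accuracy $\delta$. Repeated use of such cells gives $O(\log d)$ bits per feature without error. Hopkins et al. (2020) remove margin assumptions in the related linear-query model, also with an overhead that grows with $d$. Randomized inner-product sketches (Alon and Klartag, 2017) and early stopping in vector search (Gao and Long, 2023) have guarantees that depend on a margin.

To our knowledge, the best margin-free rate implied by earlier work is therefore $O(\min\{\log(1/\varepsilon),\log d\})$. Cells that determine the label with certainty cannot give a dimension-free rate, as the case $\varepsilon=0$ of our lower bound shows.

Section 2 sets up the model. Section 3 states the main theorem and constructs the sign test behind it. Section 4 turns the test into codes, first without and then with knowledge of the distribution. Section 5 proves the lower bounds, and Section 6 concludes.

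## 2. Model Formulation

A sample $X$ is drawn from a Borel distribution $P$ on $\mathbb R^d$. A linear classifier is $h(x)=\operatorname{sign}(w^\top x+w_0)$, with $\operatorname{sign}(0)=1$.

A *code* maps $X$ to an infinite bit stream and does not depend on $h$. A *reader* for $h$ inspects the bits in order, stops after $\tau_h$ of them, and outputs a label $\hat Y_h$. The sensor and the reader may use private and shared randomness, independent of $X$. As in Richman and Mannor (2015), the goal is to reproduce the decision made on perfect data.

Let $\beta(P,\varepsilon)$ be the infimum of the budgets $\beta$ for which a single code admits, for every linear classifier $h$, a reader with
$$\mathbb E\tau_h\le\beta,\qquad \mathbb P(\hat Y_h\ne h(X))\le\varepsilon. \tag{1}$$

We write $\log$ for the base-two logarithm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $C$ and the $O(\cdot)$ notation stand for absolute constants.

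**An example** The following informal calculation explains the rate. Let $X$ be standard Gaussian and $|w|=1$. Randomized rounding with $r$ bits per feature perturbs the score $w^\top X$ by subgaussian noise of size about $2^{-r}$. A fixed-rate reader thus errs with probability about $2^{-r}$. A dynamic reader can stop when the estimated score exceeds $2^{-r}\sqrt{\ln(1/\varepsilon)}$, which on average happens at
$$r\approx\tfrac12\log\ln(1/\varepsilon)+\mathbb E\log(1/|w^\top X|).$$
For Gaussian data the last term is a constant. For general data it can be infinite, and our task is to eliminate it.

## 3. Finding the Optimal Bit Rate

**Theorem 1.** Let $d\ge4$, $0\le\varepsilon\le e^{-4}$ and $k=\min\{d,\ln(1/\varepsilon)\}$. Every distribution $P$ on $\mathbb R^d$ satisfies
$$\beta(P,\varepsilon)/d\le\tfrac12\log k+C\log\log k. \tag{2}$$
The standard Gaussian distribution satisfies
$$\beta(P,\varepsilon)/d\ge\tfrac12\log k-C. \tag{3}$$

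We derive (2) in Section 4 and (3) in Section 5. The upper bound rests on a one-sided sign test, designed for a distribution $\mu$ of linear forms. Call an object *public* if it is determined by $\mu$, the shared randomness and the bits already sent. Naming one of $L$ public options costs $\lceil\log L\rceil$ bits.

**Proposition 1.** Let $\mu$ be a finitely supported distribution of linear forms on $\mathbb R^n$. Let $0<\delta\le\frac12$, $0\le\varepsilon\le1/e$ and $k=\min\{n,\ln(1/\varepsilon)\}$. A sensor holding $x$ can send a randomized message of at most
$$(1+\delta)\tfrac n2\log k+Cn\log(1/\delta)$$
bits, which determines a public set of *accepted* forms. For every $x\in\mathbb R^n$:

- **Soundness.** Each $f$ in the support of $\mu$ with $f(x)<0$ is accepted with probability at most $\varepsilon$.
- **Completeness.** For $f\sim\mu$, the probability that $f(x)\ge0$ and $f$ is not accepted is at most $\delta$.

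We use two published selection theorems.

*Fact A* (restricted invertibility; Spielman and Srivastava, 2012). A nonzero matrix $L$ with $p$ columns has at least $\lfloor\|L\|_F^2/(4\|L\|^2)\rfloor$ columns whose Gram matrix has all eigenvalues at least $\|L\|_F^2/(4p)$.

*Fact B* (dual-set spectral sparsification, with the standard basis as the second set; Boutsidis et al., 2014). Let $a_1,\dots,a_N\in\mathbb R^n$ and $n<m\le N$. There are weights $0\le w_\sigma\le(1+\sqrt{N/m})^2$, at most $m$ of them nonzero, such that
$$\sum_\sigma w_\sigma a_\sigma a_\sigma^\top\succeq(1-\sqrt{n/m})^2\sum_\sigma a_\sigma a_\sigma^\top.$$

*Proof of Proposition 1.* There are four parts. The first two supply a lemma on projections and a counting lemma. The third removes a constant fraction of the dimensions, and the fourth iterates this reduction.

### Part 1: A short list of projections

**Lemma 1.** For every subspace $K\subseteq\mathbb R^m$ there is a list of at most $C^m$ linear projections with kernel $K$ such that, for every positive diagonal matrix $S$, some member $R$ satisfies $\|SRS^{-1}\|_F^2\le Cm$.

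We regard $K$ as public and describe $R$ using $O(m)$ bits. For $u\in\mathbb R^m$, write $e^u=\operatorname{diag}(e^{u_i})$. Rounding $S$ changes each entry of $SRS^{-1}$ by a factor of at most $e$, so assume $S=e^u$ with $u\in\mathbb Z^m$.

Let $\Pi(u)$ be the orthogonal projection onto $e^uK$. For a projection $M$ onto $K$, define its *excess* by
$$\operatorname{ex}(M)=\|e^uMe^{-u}-\Pi(u)\|_F^2=\|e^uMe^{-u}\|_F^2-\dim K.$$
The equality holds because $e^uMe^{-u}\Pi(u)=\Pi(u)$. It suffices to describe an $M$ of excess $O(m)$ and take $R=\mathrm{Id}-M$.

Fix $0<\eta\le\frac12$. Using $O(m\log(1/\eta))$ bits, we reduce to an instance of the same problem on at most $31m/32$ coordinates. Any solution $M_1$ of that instance will publicly determine a solution $M$ with
$$\operatorname{ex}(M)\le8\operatorname{ex}(M_1)+C\eta m. \tag{4}$$
This proves the lemma. Indeed, use $\eta=16^{-\ell-1}$ at depth $\ell=0,1,\dots$. The total excess is $O(m)$, and the total length is $\sum_\ell O((\ell+1)(31/32)^\ell m)=O(m)$. The recursion stops when $K$ is zero or the whole space, where the excess is zero. Assume now that $0<q=\dim K<m$.

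*Step 1: Predict the geometry.* Let the columns of $U$ be a basis of $K$, and put
$$\Phi(u)=\ln\det(U^\top e^{2u}U),\qquad J(u,u')=\tfrac12\Phi(u)+\tfrac12\Phi(u')-\Phi\big(\tfrac{u+u'}2\big).$$
Let $\psi(u)$ be the vector of $q\times q$ minors of $e^uU$, normalized to unit length. By the Cauchy–Binet formula,
$$\langle\psi(u),\psi(u')\rangle=e^{-J(u,u')}=\prod_j\cos\vartheta_j,$$
where the $\vartheta_j$ are the principal angles between $e^uK$ and $e^{u'}K$. Hence
$$\|\Pi(u)-\Pi(u')\|_F^2=2\sum_j\sin^2\vartheta_j\le4J(u,u'). \tag{5}$$

Take $N=\lceil2/\eta^2\rceil$, so that $e^{\eta N}>N+1$. Up to normalization, $\psi(u)^{\otimes N}$ is a polynomial of degree at most $N$ in each $e^{u_i}$. All these tensors therefore lie in one space of dimension at most $(N+1)^m$.

If $(N+1)^m+1$ points had pairwise $J>\eta m$, the Gram matrix of their tensors would be strictly diagonally dominant, hence nonsingular. This is impossible. A maximal such family in $\mathbb Z^m$ thus has at most $(N+1)^m$ members. Fix one publicly and send a member $u'$ with $J(u,u')\le\eta m$.

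*Step 2: The prediction error is locally constant.* Put $z=u-u'$, $\Pi'=\Pi(u')$ and $\phi(t)=\Phi(u'+tz)$. Differentiation and Taylor's formula give
$$\phi''(t)=2\sum_{i,j}\Pi(u'+tz)_{ij}^2(z_i-z_j)^2,\qquad J(u',u'+tz)=\tfrac12\int_0^t\min\{s,t-s\}\phi''(s)\,ds.$$
So $J(u',u'+tz)\le\eta m$ for all $t\in[0,1]$, and some such $t$ has $\phi''(t)\le8\eta m$. Since $z$ is integral, at this $t$ we have $\sum_{z_i\ne z_j}\Pi(u'+tz)_{ij}^2\le4\eta m$. By (5) and the triangle inequality,
$$\sum_{z_i\ne z_j}(\Pi'_{ij})^2\le16\eta m. \tag{6}$$

*Step 3: Describe clusters on which $z$ is constant.* Draw $T=\lceil2m/\eta\rceil$ pairs $(i,j)$ from the public distribution $(\Pi'_{ij})^2/q$. Keep the pairs with $z_i=z_j$, and call the connected components of the resulting graph *clusters*.

A graph on $m$ vertices has fewer than $m$ bridges. By exchangeability, a further pair has $z_i=z_j$ and joins different clusters with probability at most $m/(T+1)\le\eta/2$. Thus, with probability at least $\frac12$ over the sample, such pairs have total mass at most $\eta$.

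This event depends on $z$ only through its partition into level sets, and there are at most $2^{m^2}$ partitions. By a union bound, some fixed list of $m^2+1$ samples contains a successful sample for every partition. Send its index and a spanning forest of the kept pairs, using $O(m\log(1/\eta))$ bits. Together with (6), this shows that the entries of $\Pi'$ between different clusters have squares summing to at most $17\eta m$.

*Step 4: Rotate within clusters.* Choose a public orthogonal matrix $O$, block diagonal along the clusters, that diagonalizes the diagonal blocks of $\Pi'$. It commutes with $e^z$, so $e^zOe^{u'}=Oe^u$. The public change of coordinates $Oe^{u'}$ therefore replaces $(K,u)$ by $(Oe^{u'}K,z)$ and preserves excess.

Continue to call the subspace $K$, and let $\Pi$ project orthogonally onto $V=e^zK$. By (5) and Step 3,
$$\sum_i\Pi_{ii}(1-\Pi_{ii})=\sum_{i\ne j}\Pi_{ij}^2\le(\sqrt{17}+2)^2\eta m\le38\eta m. \tag{7}$$

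The substitution $(K,z,M)\mapsto(K^\perp,-z,(\mathrm{Id}-M)^\top)$ also preserves excess, and it replaces $\Pi$ by $\mathrm{Id}-\Pi$. At the cost of one bit, we may thus assume that $A_0=\{i:\Pi_{ii}\le\frac12\}$ has at least $m/2$ elements.

*Step 5: Remove coordinates.* Apply Fact A to the columns of $\mathrm{Id}-\Pi$ indexed by $A_0$. If $|A_0|<8$, take one of these columns instead. This gives $A\subseteq A_0$ with
$$|A|\ge m/32,\qquad\|\Pi_{AA}\|\le\tfrac78,\qquad\operatorname{tr}\Pi_{AA}\le76\eta m,$$
where the last bound follows from (7). Send $A$, and let $B$ be its complement.

Every $v\in V$ satisfies $|v|^2\le8|v_B|^2$. So the linear map $L:v_B\mapsto v_A$ is well defined on $V_B=\{v_B:v\in V\}$, with $\|L\|^2\le7$ and $\|L\|_F^2\le8\operatorname{tr}\Pi_{AA}$.

The smaller instance is $(K_B,z_B)$. Given a projection $M_1$ onto $K_B$, let $Mc$ be the unique vector of $K$ whose restriction to $B$ is $M_1c_B$. Then $M$ is a projection onto $K$. Write $\widehat M_1=e^{z_B}M_1e^{-z_B}$. Splitting the domain into $V_B$ and its orthogonal complement gives
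$$\operatorname{ex}(M)=\operatorname{ex}(M_1)+\|L\widehat M_1\|_F^2\le\operatorname{ex}(M_1)+\|L\|_F^2+7\operatorname{ex}(M_1).$$
This is (4), and Lemma 1 is proved.

### Part 2: Counting maximizers

For $a\in\mathbb R^m_{\ge0}$ and $z\in\mathbb R^m_{>0}$, let $v_z(a)$ be the least index maximizing $a_iz_i$.

**Lemma 2.** (a) For fixed $a^1,\dots,a^N$, the sequence $(v_z(a^\sigma))_{\sigma\le N}$ takes at most $\binom{N+m}{m}$ values as $z$ varies.

(b) Given a finitely supported distribution of $a$ and $0<\gamma\le\frac12$, there is a list of $2^{O(m\log(1/\gamma))}$ vectors such that every $z$ has a listed $z'$ with $\mathbb P(v_z(a)\ne v_{z'}(a))\le\gamma$.

For (a), discard zero vectors and perturb $z$ so that the same maximizers become unique. Suppose two distinct sequences $v,v'$ use each index equally often. Optimality of $v$, after cancelling the factors $z_i$, gives $\prod_\sigma a^\sigma_{v(\sigma)}>\prod_\sigma a^\sigma_{v'(\sigma)}$. Optimality of $v'$ gives the reverse inequality. Hence the counts determine the sequence, which proves (a).

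For (b), take a maximal family whose members disagree pairwise with probability greater than $\gamma$, and let $L$ be its size. By a union bound, some sample of size $N=\lceil2\gamma^{-1}\ln L\rceil$ distinguishes all its members. Part (a) gives $\ln L\le m\ln(e(1+N/m))$, so $\ln L=O(m\log(1/\gamma))$.

### Part 3: One round of dimension reduction

**Lemma 3.** Let $\mu$ be as in Proposition 1, and let $0<\gamma\le\frac12$, $0<\kappa\le\frac18$ and $t\ge1$. There is a randomized message after which the sensor holds a vector $y\in\mathbb R^{n'}$, for a public $n'\le3n/4$. Each $f$ in the support of $\mu$ is assigned public linear forms $f_g$ on $\mathbb R^{n'}$, some possibly undefined, where $g$ ranges over a finite set. Say that $f_g$ *fails* if it is undefined or $f_g(y)<0$. For every $x$:

1. The length is at most $\frac12((1+\kappa)n-n')\log t+Cn\log(1/(\kappa\gamma))$.
2. If $f(x)<0$, then $f_g$ fails for at least a $3/32$ fraction of the $g$, except with probability $e^{-2t}$. There is no exception when $t\ge2n$.
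3. For $f\sim\mu$ and uniform $g$, $\ \mathbb P(f(x)\ge0\text{ and }f_g\text{ fails})\le8\gamma$.

Every sample below is drawn using fresh shared randomness.

*Step 1: Find coordinates with little cancellation.* Put $m_0=\lfloor(1+\kappa)n\rfloor$. Draw $f^1,\dots,f^N$ from $\mu$, where $N=\lceil Cn/\gamma^3\rceil$. Suppose first that none vanishes at $x$, and identify $a_\sigma=f^\sigma/|f^\sigma(x)|$ with a vector. There is a set $F$ of at most $m_0$ indices such that
$$\frac1N\sum_\sigma a_\sigma a_\sigma^\top\preceq\frac{C}{\kappa^2n}\,G,\qquad G=\sum_{i\in F}a_ia_i^\top. \tag{8}$$
If $m_0>n$, this follows from Fact B, since $1-\sqrt{n/m_0}\ge\kappa/8$. Otherwise $n<1/\kappa$, and we choose from the sample a basis of its span with maximal volume. Every $a_\sigma$ has coefficients in $[-1,1]$ in this basis, so $a_\sigma a_\sigma^\top\preceq nG$, which gives (8).

Apply Lemma 1 to $K=\{c\in\mathbb R^F:\sum_i c_if^i=0\}$ and $S=\operatorname{diag}(|f^i(x)|)$, obtaining $R$. If $f=\sum_{i\in F}c^\circ_if^i$, set $c(f)=Rc^\circ$. This vector also represents $f$, and it does not depend on the choice of $c^\circ$.

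Let $b_\sigma=(a_i^\top G^+a_\sigma)_{i\in F}$, where $G^+$ is the pseudoinverse. Then $\sum_i b_{\sigma i}a_i=a_\sigma$, and (8) gives $N^{-1}\sum_\sigma b_\sigma b_\sigma^\top\preceq C(\kappa^2n)^{-1}\mathrm{Id}$. Therefore
$$\frac1N\sum_\sigma\frac{|Sc(f^\sigma)|^2}{f^\sigma(x)^2}=\frac1N\sum_\sigma|SRS^{-1}b_\sigma|^2\le\frac C{\kappa^2}.$$
Call $f$ *good* if it lies in the span of the selected forms and
$$|Sc(f)|\le\Lambda|f(x)|,\qquad\Lambda=C/(\kappa\sqrt\gamma). \tag{9}$$
By Markov's inequality, all but $\gamma N$ sample forms are good. If some $f^\sigma(x)$ vanish, use $\max\{|f^\sigma(x)|,\zeta\}$ in place of $|f^\sigma(x)|$ and let $\zeta\downarrow0$. The same conclusion follows along a subsequence on which $F$, $R$ and the good indices are constant.

There are at most $(CN/m_0)^{m_0}$ choices of $F$ and of an index in its list of projections. For a fixed choice, goodness depends only on $x$ and the selected forms. Suppose the forms that are not good have mass above $3\gamma$. Hoeffding's inequality for the remaining draws, of which there are at least $N/2$, bounds the chance of seeing at most $\gamma N$ such forms by $e^{-\gamma^2N}$. The union of these events has probability at most $\gamma$. Hence a fresh $f\sim\mu$ is good with probability at least $1-4\gamma$.

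The sensor sends $F$, $R$ and the signs in $\{-,0,+\}$ of the $f^i(x)$, using $O(n\log(1/\gamma))$ bits. Delete the zero coordinates and absorb the other signs into $c(f)$. The sensor now holds $s\in\mathbb R^m_{>0}$ with $m\le m_0$, and
$$f(x)=\sum_i c_i(f)s_i,\qquad S=\operatorname{diag}(s).$$
For $f$ outside the span, declare every $f_g$ undefined and set $c(f)=0$. If $m=0$, set $n'=0$ and all the other $f_g$ to zero, and stop.

*Step 2: Bound coordinates by other coordinates.* Draw $N'=\lceil2m/\gamma\rceil$ independent vectors $a^\sigma$ of the form $a_i=|c_i(f)|/\sqrt{E_i}$. Here $f\sim\mu$ and the $E_i$ are independent unit exponentials. Put $j(\sigma)=v_s(a^\sigma)$ and
$$t_{\sigma i}=a^\sigma_{j(\sigma)}s_{j(\sigma)}/a^\sigma_i,\qquad r_i=\min_\sigma t_{\sigma i},$$
where $t_{\sigma i}=\infty$ if $i=j(\sigma)$ or $a_i^\sigma=0$. Then $r_i\ge s_i$.

The sensor sends the sequence $j(\sigma)$, using Lemma 2(a). Now $r_i=\min_{j\ne i}\rho_{ij}s_j$ with public $\rho_{ij}\in(0,\infty]$. For the finite $r_i$, it sends the least minimizing indices $p(i)$. Lemma 2(a), applied to the reciprocals, leaves at most $4^m$ possibilities. We obtain $r_i=\rho_is_{p(i)}$ with public $\rho_i$.

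Every subgraph of the graph with edges $\{i,p(i)\}$ has at most as many edges as vertices, so this graph is 3-colorable. Fix a public independent set $I$ with $|I|\ge m/3$, and put $y=(s_j)_{j\notin I}$. Its dimension is $n'=m-|I|\le3n/4$.

Let $B(c)$ be the Euclidean norm of $(|c_i|r_i)_i$ after one largest entry is deleted, with $0\cdot\infty=0$. We claim that a fresh $c=c(f)$ satisfies
$$\mathbb P\big(B(c)>6|Sc|\big)\le\gamma. \tag{10}$$
To see this, form a fresh vector $a=a^0$ from $c$. By exchangeability, $t_{0i}<r_i$ for some $i$ with probability at most $m/(N'+1)\le\gamma/2$. Outside this event, at most one of the numbers $a_ir_i$ exceeds $Z=\max_i a_is_i$.

Now fix $c$ with $B(c)>6|Sc|$. The variables $(a_ir_i)^{-2}$ are independent exponential clocks of rates $c_i^2r_i^2$. Until the second clock rings, the total remaining rate is at least $B(c)^2$. So the second ring has mean at most $2/B(c)^2$, and with probability at least $\frac34$ two of the $a_ir_i$ are at least $B(c)/\sqrt8$. Also, $Z^{-2}$ is exponential with rate $|Sc|^2$, so $Z\le2|Sc|$ with probability at least $\frac34$. Thus two of the $a_ir_i$ exceed $Z$ with probability at least $\frac12$. This proves (10).

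Finally, apply Lemma 2(b) to the vectors $(|c_i|)_i$ and to $z=r$, with infinite entries replaced by a sufficiently large number. The sensor sends $z'$. This gives a public index $v=v(c)$ which maximizes $|c_i|r_i$, except with probability $\gamma$. Step 2 costs $O(m\log(1/\gamma))$ bits in total.

*Step 3: Round.* Put $\theta=\sqrt\gamma/(9\Lambda)$ and $Q=\lceil2\sqrt t/\theta\rceil$. For each $i\in I$ with finite $r_i$, the sensor rounds $s_i/r_i\in(0,1]$ to an adjacent multiple $\lambda_i$ of $1/Q$, independently and without bias. Sending the $\lambda_i$ costs $\frac12|I|\log t+O(m\log(1/(\kappa\gamma)))$ bits.

Given $f$, write $c=c(f)$ and $I_f=\{i\in I:i\ne v,\ c_i\ne0\}$. If $r_i=\infty$ for some $i\in I_f$, declare every $f_g$ undefined. Otherwise, for $g\in\{\pm1\}^I$, define
$$\tilde f_g=\sum_{i\notin I_f}c_is_i+\sum_{i\in I_f}c_i(\lambda_i+\theta g_i)\rho_is_{p(i)}.$$
This is a public linear form in $y$ and at most one further variable, $s_v$. Its value is $f(x)+\xi+\theta Y$, where
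$$\xi=\sum_{i\in I_f}c_i(\lambda_ir_i-s_i),\qquad Y=\sum_{i\in I_f}c_ir_ig_i.$$
Put $W^2=\sum_{i\in I_f}c_i^2r_i^2$.

Hoeffding's inequality gives $\mathbb P(\xi>\theta W/2)\le e^{-2t}$. Moreover $|\xi|\le W\sqrt m/Q$, so this event is impossible when $t\ge2n$. The variable $Y$ is symmetric, with $\mathbb EY^2=W^2$ and $\mathbb EY^4\le3W^4$. The Paley–Zygmund inequality gives $\mathbb P_g(Y\le-W/2)\ge3/32$. This proves assertion 2 with $\tilde f_g$ in place of $f_g$.

For assertion 3, Steps 1 and 2 show that $\tilde f_g$ is defined and $W\le6\Lambda|f(x)|$, outside an event of probability $6\gamma$. In that case
$$\mathbb E(\xi+\theta Y)^2\le2\theta^2W^2\le\gamma f(x)^2.$$
By Chebyshev's inequality, the probability that $f(x)\ge0$ while $\tilde f_g$ is undefined or negative is at most $7\gamma$.

*Step 4: Eliminate the exceptional variable.* If $\tilde f_g$ depends only on $y$, put $f_g=\tilde f_g$. Otherwise write
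$$\tilde f_g=|c_v|\,(\alpha s_v-\varphi(y)),\qquad\alpha\in\{\pm1\},$$
and call $(v,\alpha)$ its *type*. Draw $N'$ forms from the public distribution of $\tilde f_g$. For each type, the sensor considers the sample forms of that type with nonnegative value. If there are any, it names one whose $\varphi(y)$ is largest, and we denote that $\varphi$ by $\varphi_{v,\alpha}$. Naming at most $2m$ forms costs $O(m\log(1/\gamma))$ bits. Define
$$f_g=|c_v|\,(\varphi_{v,\alpha}-\varphi),$$
leaving it undefined if no form of its type was named.

Since $\varphi_{v,\alpha}(y)\le\alpha s_v$, the value of $f_g$ never exceeds that of $\tilde f_g$. So assertion 2 is preserved. A fresh nonnegative $\tilde f_g$ yields a failing $f_g$ only if it is the unique maximizer for its type among the nonnegative forms in $N'+1$ exchangeable draws. This has probability at most $2m/(N'+1)\le\gamma$, which gives assertion 3. Assertion 1 follows from $|I|\le(1+\kappa)n-n'$. Lemma 3 is proved.

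### Part 4: Iteration

Put $\kappa=\delta/4$. At depth $\ell=0,1,\dots$, apply Lemma 3 with parameters $\gamma_\ell$ and $t_\ell$, where
$$\varepsilon_\ell=32^{-\ell}\varepsilon,\qquad\delta_\ell=64^{-\ell}\delta,\qquad\gamma_\ell=\delta_\ell/512,\qquad t_\ell=2k+2\ell+1.$$
Recurse on $y$ and the distribution of $f_g$, with undefined forms replaced by zero, using fresh randomness. In dimension zero, accept the zero form. At other depths, accept $f$ if $f_g$ is defined and accepted for at least a $31/32$ fraction of the $g$.

We show by induction on the dimension that depth $\ell$ has soundness error at most $\varepsilon_\ell$ and completeness error at most $\delta_\ell$.

Suppose $f(x)<0$. The exception in assertion 2 has probability at most $\varepsilon_\ell/2$. Indeed, it is impossible if $k=n$, and otherwise $e^{-2t_\ell}\le\varepsilon_\ell/2$. Outside the exception, accepting $f$ requires that at least a $1/16$ fraction of the $f_g$ be negative and accepted. By Markov's inequality this has probability at most $16\varepsilon_{\ell+1}=\varepsilon_\ell/2$.

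If $f$ is not accepted, more than a $1/32$ fraction of its $f_g$ are undefined or not accepted. Assertion 3 and Markov's inequality therefore bound the completeness error by $32(8\gamma_\ell+\delta_{\ell+1})=\delta_\ell$.

The dimensions satisfy $n_\ell\le(3/4)^\ell n$, so
$$\sum_\ell\big((1+\kappa)n_\ell-n_{\ell+1}\big)\le(1+\delta)n.$$
Also $\log t_\ell\le\log k+\log(2\ell+3)$. The total length is thus at most $(1+\delta)\frac n2\log k+\sum_\ell O(n_\ell(\ell+\log(1/\delta)))$, as required. $\square$

**Remark 1.** Several ingredients adapt known ideas. The rank argument for tensor powers is in the spirit of Alon (2003). The multilevel elimination in Part 1 resembles that of Kyng et al. (2016). Lemma 2(a) is a form of the fact that degree vectors determine the cells of a triangulated product of simplices (Postnikov, 2009), and Lemma 2(b) uses the packing argument of Dudley (1978). Exponential clocks are a standard way to turn norms into maxima (Andoni, 2017). The last step of Part 3 is a vertical decomposition step, analyzed by random sampling as in Clarkson and Shor (1989).

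## 4. Unknown Data Distribution

Proposition 1 holds at every point, so it yields a code that needs no model of the data.

**Theorem 2.** Let $d,\varepsilon,k$ be as in Theorem 1. Let $H$ be a finite set of linear classifiers, with positive weights $\mu(h)$ summing to one. There are a code and readers, depending only on $H$, $\mu$ and $\varepsilon$, such that at every $x\in\mathbb R^d$ each reader errs with probability at most $\varepsilon$, and
$$\sum_h\mu(h)\,\mathbb E\tau_h\le\beta^*:=d\big(\tfrac12\log k+C\log\log k\big).$$

*Proof.* The sensor replaces $x$ by a fixed representative of its label pattern on $H$. There are finitely many representatives. After a small increase of the intercepts, their labels are unchanged and none lies on a boundary. Appending a constant coordinate turns each $h$ into a linear form $f_h$ in dimension $n=d+1$.

Put $\delta=1/(2\log k)\le\frac14$. The stream consists of passes $j=1,2,\dots$. Pass $j$ applies Proposition 1, with soundness error $2^{-j}\varepsilon$, to the distribution of $\pm f_h$. Here the sign is uniform, and $h$ is drawn from $\mu$ conditioned on the public set of classifiers whose readers have not stopped. A reader stops when $f_h$ or $-f_h$ is accepted, and outputs $1$ exactly when $f_h$ is accepted.

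An error requires a negative form to be accepted, so its probability is at most $\sum_j2^{-j}\varepsilon=\varepsilon$. Each pass multiplies the expected weight of the remaining classifiers by at most $2\delta$. The average cost is therefore at most
$$\sum_{j\ge1}(2\delta)^{j-1}\Big[(1+\delta)\tfrac n2\log(k+j)+Cn\log(1/\delta)\Big].$$
Since $(1+\delta)/(1-2\delta)\le1+6\delta$, this is at most $\beta^*$. $\square$

Knowing $P$ allows us to remove both the weights and the restriction to a finite family.

*Proof of (2).* **Part 1.** Fix a finite $H$. Consider the finite cost vectors $(\mathbb E\tau_h)_{h\in H}$ under $P$ of codes with error at most $\varepsilon$ for each $h\in H$. Shared randomness makes this set convex.

Suppose no such vector has all entries below $\beta^*+1$. Separation then gives a probability vector $\mu$ under which every such code has average cost at least $\beta^*+1$. Applying Theorem 2 to a mixture of $\mu$ with a small multiple of the uniform weights contradicts this. So one code satisfies (1) on all of $H$ with $\beta=\beta^*+1$.

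**Part 2.** We pass to all classifiers by compactness. Given the shared randomness, a code is described by functions $\chi_v(x)$, the probabilities that the stream begins with the finite word $v$. They satisfy
$$0\le\chi_v\le1,\qquad\chi_\emptyset=1,\qquad\chi_v=\chi_{v0}+\chi_{v1}.$$
These families form a compact metrizable space $\mathcal X$ in the product of the weak topologies of $L^2(P)$. Deterministic readers are maps from words to $\{-1,1,\text{continue}\}$, and they form another compact metrizable space $\mathcal D$.

The cost of a pair in $\mathcal X\times\mathcal D$ is the sum of $\int\chi_v\,dP$ over the words that the reader reaches and continues past. Its error is the sum of $\int\chi_v\mathbf 1\{h\ne\text{output at }v\}\,dP$ over the words where it first stops. Both are countable sums of nonnegative continuous functions, hence lower semicontinuous.

The probability measures on $\mathcal X\times\mathcal D$ that satisfy (1) for $h$, with $\beta=\beta^*+1$, therefore form a compact set. So does the set $\mathcal M_h$ of their $\mathcal X$-marginals. By Part 1, any finitely many of the sets $\mathcal M_h$ intersect. Hence some measure $\pi$ belongs to all of them.

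Use $\chi\sim\pi$ as the shared randomness, and generate the stream from jointly measurable versions of the $\chi_v(x)$. The reader for $h$ draws its rule from the corresponding conditional distribution given $\chi$. This proves $\beta(P,\varepsilon)\le\beta^*+1$. $\square$

**Remark 2.** In the setting of Theorem 2, one coarse acquisition and one re-acquisition, as in Richman and Mannor (2015), already give $O(\log\log(1/\varepsilon))$ bits per feature on average. Run two passes with soundness error $\varepsilon/3$ each, using $\delta=1/\ln(1/\varepsilon)$ and then $\delta=\varepsilon/6$. Guess if neither pass decides. The second pass costs $O(d\log(1/\varepsilon))$ bits but is read with probability at most $2/\ln(1/\varepsilon)$. The error, now averaged over $\mu$, is at most $\varepsilon$.

## 5. Lower Bounds and Comparison with Uniform Allocation

Let $P$ be standard Gaussian and $h_w(x)=\operatorname{sign}(w^\top x)$. Fix a code and reveal all of the sensor's randomness to the readers. Let $\mathcal F_b$ consist of all this randomness, shared and private, and the first $b$ bits. Let $p_w$ be the conditional probability, given $\mathcal F_b$, of the less likely value of $h_w(X)$. A reader that stops within $b$ bits errs with conditional probability at least $p_w$.

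Let $\xi_1,\xi_2,\dots$ be conditionally independent copies of $X/|X|$ given $\mathcal F_b$. Then
$$\mathbb P(|\xi_1-\xi_2|\le\rho)\le2^b\rho^{d-1}. \tag{11}$$
Indeed, a spherical cap of chordal radius $\rho$ has measure at most $\rho^{d-1}$, by monotonicity of surface area for convex bodies. Fix the randomness. Each of the at most $2^b$ cells $A$ contributes $P(A)^{-1}(P\otimes P)(\text{close pairs in }A\times A)$, which is at most $\rho^{d-1}$.

*Proof of (3).* Since $\varepsilon\le e^{-k}$, a reader with error at most $\varepsilon$ satisfies
$$\mathbb P(\tau_{h_w}\le b)\le q_w(b):=e^{-k/2}+\mathbb P(p_w\le e^{-k/2}).$$
Put $N=\lfloor e^{k/4}\rfloor$, so that $\ln N\ge k/8$. When $p_w\le e^{-k/2}$, the points $\xi_1,\dots,\xi_N$ receive the same label with conditional probability at least $\frac12$.

Take $w$ standard Gaussian. If these points are pairwise $\rho$-separated, Sudakov's inequality gives $\mathbb E_w\max_i w^\top\xi_i\ge\rho\sqrt k/C$. The maximum is 1-Lipschitz in $w$. Gaussian concentration (see Ledoux and Talagrand, 1991, for both facts) then bounds the probability of equal labels by $2e^{-\rho^2k/C}$. With (11), we obtain
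$$\mathbb E_wq_w(b)\le e^{-k/2}+N^22^b\rho^{d-1}+4e^{-\rho^2k/C}.$$

Let $\beta_0=\frac{d-1}2\log k-2d$. We may assume it is positive, since otherwise (3) is trivial. For $0\le z\le\beta_0/(d-1)$, take $b=\lfloor\beta_0-(d-1)z\rfloor$ and $\rho=2^z/\sqrt k$. The middle term is then at most $e^{k/2}4^{-d}\le e^{-k/2}$.

Every feasible budget satisfies $\beta\ge\beta_0-\int_0^{\beta_0}q_w(\lfloor s\rfloor)\,ds$ for every $w$. Averaging over $w$ gives
$$\beta\ge\beta_0-2e^{-k/2}\beta_0-4d\int_0^\infty e^{-4^z/C}\,dz\ge\tfrac d2\log k-Cd.\qquad\square$$

The same calculation with pairs shows what uniform allocation costs.

**Theorem 3.** Let $P$ be standard Gaussian, $d\ge2$ and $\varepsilon>0$. If every linear classifier has a reader that uses at most $b$ bits and has error at most $\varepsilon$, then
$$b\ge(d-1)\log\frac1{4\pi\varepsilon}-1.$$

*Proof.* We have $\mathbb Ep_w\le\varepsilon$, so $\xi_1$ and $\xi_2$ receive different labels with probability at most $2\varepsilon$. A Gaussian $w$ separates two unit vectors with probability equal to their angle divided by $\pi$. Hence $\mathbb E|\xi_1-\xi_2|\le2\pi\varepsilon$. Markov's inequality and (11) give $\frac12\le2^b(4\pi\varepsilon)^{d-1}$. $\square$

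## 6. Conclusion

For linear classification with a quantizer that does not know the classifier, an average bit budget is exponentially more effective than a fixed one in the worst case. With a code matched to the data distribution, $r$ bits per feature on average give error at most $\exp(-4^{(1-o(1))r})$ as $r\to\infty$, uniformly over dimensions and distributions. A fixed rate leaves Gaussian data with an error that is only singly exponentially small.

Two questions remain:

- The bounds (2) and (3) differ by $O(\log\log k)$ bits per feature. We do not know whether this gap can be reduced to a constant.
- The construction uses exponentially long lists and a compactness argument, and its constants are large. It is open whether a comparable code can be learned from samples and run in polynomial time.
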